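# A SHORT PROOF OF THE CHARACTERIZATION OF INFORMATIVE THEORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory is informative if an agent who knows it can order her observations so that her frequency of mistakes tends to zero. Pęski showed that, in a transitive, complete and tight language, the informative theories are those that restrict the outcomes on some generic set. He also showed that the mistake rates of all other theories are uniformly bounded away from zero. We give a short, self-contained proof of both statements. It uses no entropy, automorphism groups, or estimates of binomial coefficients. We also show that every informative theory implies an informative one-pattern theory, even if the language is infinite.

## 1. Introduction

A theory helps to predict because it rules things out. A consumer with transitive preferences never displays a cycle, so some of her choices can be inferred from others. But ruling something out is not always enough. If the forbidden configuration is easy to avoid, a fixed share of outcomes may remain unpredictable.

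Pęski, in *Learning through Theories*, draws the line between these two cases. In his model an agent sees instances one at a time and guesses their outcomes, knowing only that the outcomes obey a list of universal statements. The theory is informative if, along some sequence of instances, she can make the share of wrong guesses vanish. His main theorem says that, in a suitable class of languages, this happens exactly when the theory restricts the outcomes on a generic set, that is, a set whose copies are hard to avoid. Otherwise she must err at a positive rate that does not depend on the theory.

The original proof passes through the entropy of a theory. We work directly with mistakes, in three steps.

1. *Predicting on a finite block.* The agent keeps one counter for each outcome, and every mistake halves a counter. This adapts a known device from online learning. It replaces the Sauer–Shelah Lemma, the Stirling estimate, the reduction to binary outcomes, and the majority-vote rule.
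2. *Ordering the blocks.* The original proof finds disjoint blocks by an induction involving automorphisms, and then calculates how often to repeat each block. We observe that tightness lets us make the blocks themselves generic. A generic set can be moved away from past observations by the pigeonhole principle. A greedy choice then orders the blocks.
3. *Forcing mistakes.* One weighted sum over outcome sequences replaces a recursive bound on continuation payoffs, a double induction, and a second Stirling estimate.

Sections 2 and 3 set out the model. Section 4 states the three steps and the theorem, and Section 5 discusses earlier work. The appendices contain complete proofs, which invoke no result from the papers we cite.

## 2. Language

The definitions in this section and the next are Pęski's. There is a countably infinite set $X$ of *instances* and a finite set $Y$ of *outcomes*, with $q=|Y|$. A *state* is a map $\theta:X\to Y$. Logarithms have base 2.

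A *language* $\mathcal L$ is a set of relations of finite arity on $X$ that includes equality. A *pattern* is a statement
$$\forall_{x_1,\dots,x_k}\,F(x_1,\dots,x_k;\theta),$$
where $F$ is a finite Boolean combination of atomic formulas $R(x_{i_1},\dots,x_{i_l})$, $R\in\mathcal L$, and $\theta(x_i)=y$, $y\in Y$. A *theory* $T$ is a set of patterns. We write $\mathcal M(T)$ for the set of states that satisfy all of them, and
$$\mathcal M(T;A)=\{\theta|_A:\theta\in\mathcal M(T)\}.$$
Theory $T$ *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$.

Two tuples $\bar x,\bar x'$ of the same length are *analogous* if
$$R(x_{i_1},\dots,x_{i_l})\iff R(x'_{i_1},\dots,x'_{i_l})$$
for every $R\in\mathcal L$ and every choice of indices. Two finite sets are *copies* of each other if they have analogous enumerations. The language is *transitive* if all one-element sets are copies of each other. It is *complete* if, for all analogous $\bar x,\bar x'$ and every $x\in X$, some $x'\in X$ makes $(\bar x,x)$ and $(\bar x',x')$ analogous.

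We use completeness only through the following fact, which is Pęski's Lemma 9. It is proved in Appendix A.

**Lemma 1.** *Let the language be complete, and let $\bar x$ and $\bar x'$ be analogous. For every $\theta'\in\mathcal M(T)$ there is $\theta\in\mathcal M(T)$ with $\theta(x_i)=\theta'(x'_i)$ for all $i$.*

## 3. Learning

An *instance process* is a sequence $\bar x=(x_1,x_2,\dots)$ of distinct instances. A *learning rule* $\pi$ takes the past instances and outcomes, together with the current instance, and returns a probability distribution on $Y$. Its expected share of correct predictions up to period $t$ is
$$U_t(\pi,\bar x,\theta)=\frac1t\sum_{s=1}^t\pi\big((x_r,\theta(x_r))_{r<s},x_s\big)\big(\theta(x_s)\big).$$

**Definition 1.** Theory $T$ is *informative* if, for some $\bar x$ and $\pi$,
$$\lim_{t\to\infty}\ \inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)=1.$$

If $\mathcal M(T)$ is empty, we read the infimum as 1.

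## 4. Characterization of informative theories

The results of this section are proved in Appendix B.

### 4.1. Restrictions

We need three more of Pęski's definitions.

- Theory $T$ has *substantive restrictions* over a finite set $S$ if, for every $\sigma:Y\to\{0,1\}$,
$$|\{\sigma\circ\tau:\tau\in\mathcal M(T;S)\}|<2^{|S|}.$$
- A finite set $S$ is *$\varepsilon$-generic in* a nonempty finite set $A$ if every $D\subseteq A$ with $|D|\ge\varepsilon|A|$ contains a copy of $S$. It is *generic* if such an $A$ exists for every $\varepsilon>0$.
- The language is *tight*, with constant $\rho\in(0,1]$, if every finite $A$ has a generic subset with at least $\rho|A|$ elements.

For example, if equality is the only relation, any two sets of the same finite size are copies. Every finite set is then generic, and we can take $\rho=1$.

For nonempty finite sets $S$ and $B$, let
$$N_S(B)=\text{the number of subsets of }B\text{ that contain no copy of }S.$$
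The empty set is always counted, so $N_S(B)\ge1$. This number controls the mistakes on $B$.

**Lemma 2.** *Let the language be complete, and let $T$ have substantive restrictions over $S\neq\varnothing$. For every nonempty finite $B$, some deterministic rule makes at most $q\log N_S(B)$ mistakes on any enumeration of $B$, in every state $\theta\in\mathcal M(T)$.*

### 4.2. Order of observations

When $S$ is generic, there is an unending supply of new blocks on which this bound is small relative to the size of the block.

**Lemma 3.** *Let the language be transitive and tight, and let $S\neq\varnothing$ be generic. There are pairwise disjoint sets $B_1,B_2,\dots$ such that*
$$1\le|B_k|\le k\qquad\text{and}\qquad\frac{\log N_S(B_k)}{|B_k|}\to0.$$

The condition $|B_k|\le k$ keeps the mistake rate under control in the middle of a block.

### 4.3. Unavoidable mistakes

In the other direction, no rule can do well on exponentially many outcome sequences at once.

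**Lemma 4.** *Let $\rho\in(0,1]$, and let $\bar x$ be an instance process with $|\mathcal M(T;\{x_1,\dots,x_t\})|\ge2^{\rho t}$ in some period $t$. Then, for every learning rule $\pi$,*
$$\inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)\le1-\frac{\rho}{2\log(4q/\rho)}.$$

### 4.4. Informative and brief theories

Together, these lemmas give Pęski's Theorem 1.

**Theorem 1.** *Let the language be transitive, complete, and tight with constant $\rho$, and put $h=\rho/(2\log(4q/\rho))>0$.*

1. *A theory is informative exactly when there is a generic set over which it has substantive restrictions.*
2. *If $T$ is not informative, then for all $\pi$, $\bar x$ and $t$,*
$$\inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)\le1-h.\tag{4.1}$$

The original bound has an extra term $1/t$ on the right. As in the original, the constant depends only on $\rho$ and the fixed outcome space.

**Corollary 1.** *Under the same assumptions, $T$ is informative exactly when it implies an informative theory with a single pattern. That pattern can be taken to be a conjunction of finitely many patterns of $T$.*

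Pęski proves the first sentence for finite languages, by writing down a formula that describes the generic set. Compactness makes both the formula and the finiteness assumption unnecessary.

## 5. Review of literature

The model and the theorem are due to Pęski, and his is the only earlier proof we know. We keep three of its ideas: the invariance in Lemma 1, learning block by block, and the use of tightness to find $2^{\rho t}$ outcome sequences. He also proves two auxiliary results that do not assume tightness, an entropy criterion and the sufficiency of substantive restrictions over a generic set. They go beyond the theorem, and we do not reprove them in that generality.

Prediction along an order chosen by the learner was studied by Ben-David, Kushilevitz, and Mansour (1997). The usual mistake bound on a finite set combines the halving rule (see Littlestone (1988)) with the lemma of Sauer (1972) and Shelah (1972). Inequality (B.1) below is the splitting step from Pajor's (1985) proof of that lemma. The idea of using it directly for prediction, by halving the number of shattered sets, appears in Alon, Hanneke, Holzman, and Moran (2021). Hanneke, Raman, Shaeiri, and Subedi (2024) and Hanneke and Shaeiri (2026) give versions for many outcomes, based on shattered trees. Lemma 2 is a variant of this idea, with one counter per outcome to fit the definition of substantive restrictions.

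The proof of Lemma 4 uses exponential weights, as in Vovk (1990) and Littlestone and Warmuth (1994). Turning a predictor into weights on sequences to bound its errors from below is familiar in information theory; see, for example, Merhav (2026). Gaps in the growth of hereditary classes of finite structures are a related counting phenomenon; see Terry (2017).

These tools concern a given finite set, and they do not produce the infinite instance process. A proof that merely substituted them into Pęski's would still need his repetition schedule and his Lemma 10. The latter is a case of Neumann's separation lemma for permutation groups (see Birch, Burns, Macdonald, and Neumann (1976)). Our Lemma 3 removes both. Its main idea, which we believe is new, is to use tightness in the sufficiency direction as well.

## References

Alon, N., S. Hanneke, R. Holzman, and S. Moran (2021): "A Theory of PAC Learnability of Partial Concept Classes," arXiv:2107.08444.

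Ben-David, S., E. Kushilevitz, and Y. Mansour (1997): "Online Learning versus Offline Learning," *Machine Learning*, 29, 45–63.

Birch, B. J., R. G. Burns, S. O. Macdonald, and P. M. Neumann (1976): "On the Orbit-Sizes of Permutation Groups Containing Elements Separating Finite Subsets," *Bulletin of the Australian Mathematical Society*, 14, 7–10.

Hanneke, S., V. Raman, A. Shaeiri, and U. Subedi (2024): "Multiclass Transductive Online Learning," arXiv:2411.01634.

Hanneke, S., and A. Shaeiri (2026): "A Theory of Adversary-Directed Online Learning," arXiv:2612.00319.

Littlestone, N. (1988): "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, 2, 285–318.

Littlestone, N., and M. K. Warmuth (1994): "The Weighted Majority Algorithm," *Information and Computation*, 108, 212–261.

Merhav, N. (2026): "Generalized Forms of the Kraft Inequality for Finite-State Encoders," arXiv:2601.16594.

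Pajor, A. (1985): *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

Pęski, M.: "Learning through Theories," manuscript, University of Texas at Austin.

Sauer, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory A*, 13, 145–147.

Shelah, S. (1972): "A Combinatorial Problem: Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, 41, 247–261.

Terry, C. (2017): "$\mathrm{VC}_\ell$-Dimension and the Jump to the Fastest Speed of a Hereditary $\mathcal L$-Property," arXiv:1701.00470.

Vovk, V. (1990): "Aggregating Strategies," in *Proceedings of the Third Annual Workshop on Computational Learning Theory*.

## Appendix A. Proof of Lemma 1

List the instances outside $\bar x$ and apply completeness to them one at a time. This extends $x_i\mapsto x'_i$ to a map $f:X\to X$ that sends every tuple to an analogous tuple. Put $\theta=\theta'\circ f$. An atomic formula holds for $\theta$ at a tuple $\bar z$ exactly when it holds for $\theta'$ at $f(\bar z)$. The same is then true of Boolean combinations, so $\theta$ satisfies every pattern that $\theta'$ does. $\square$

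## Appendix B. Proofs of Section 4

### B.1. Proof of Lemma 2

Say that a set of states $V$ *$y$-shatters* a finite set $D$ if every subset of $D$ equals $\{x\in D:\theta(x)=y\}$ for some $\theta\in V$. Let $n_y(V)$ be the number of subsets of $B$ that $V$ $y$-shatters. These are the $q$ counters.

Taking $\sigma$ to be the indicator of $y$ shows that $\mathcal M(T)$ does not $y$-shatter $S$. By Lemma 1, it $y$-shatters no copy of $S$, and hence no set containing a copy. Thus $n_y(\mathcal M(T))\le N_S(B)$.

Let $V$ be the set of states in $\mathcal M(T)$ that agree with the outcomes seen so far in $B$. Let $x\in B$ be the current instance, and put $V_y=\{\theta\in V:\theta(x)=y\}$. For $z\ne y$,
$$n_y(V_y)+n_y(V_z)\le n_y(V).\tag{B.1}$$
Indeed, a set $D$ counted on the left omits $x$ and is also counted on the right. If $D$ is counted twice on the left, then $D\cup\{x\}$ is counted on the right as well.

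The agent predicts an outcome $y$ with $n_y(V_y)>n_y(V)/2$ if there is one, and predicts arbitrarily otherwise. Suppose she is wrong and the outcome is $z$, so that $V$ becomes $V_z$. In the first case, (B.1) gives $n_y(V_z)\le n_y(V)/2$. In the second, $n_z(V_z)\le n_z(V)/2$.

So every mistake cuts some counter at least in half. The counters start at most at $N_S(B)$ and never increase. They stay at least 1, because $V$ contains the true state and so $y$-shatters $\varnothing$. Hence there are at most $q\log N_S(B)$ mistakes. $\square$

### B.2. Proof of Lemma 3

First, *a generic set $G$ has a copy disjoint from any given finite set $C$.* For $|G|\le1$, this follows from transitivity, since $X$ is infinite. For $|G|\ge2$, let $G$ be $\frac1{|C|+1}$-generic in $W$. Split $W$ into $W\setminus C$ and at most $|C|$ singletons. The largest part has at least $|W|/(|C|+1)$ elements, so it contains a copy of $G$. It cannot be one of the singletons, so it is $W\setminus C$.

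Now put $c(B)=|B|^{-1}\log N_S(B)$. Choose $B_k$ to minimize $c$ among the nonempty sets of size at most $k$ that are disjoint from $B_1,\dots,B_{k-1}$. The minimum exists because $c$ takes finitely many values on these sets.

Fix $\varepsilon\in(0,1)$, and let $S$ be $\rho\varepsilon$-generic in $A$. By tightness, there is a generic $G\subseteq A$ with $|G|\ge\rho|A|$. A subset of $G$ with no copy of $S$ has fewer than $\rho\varepsilon|A|\le\varepsilon|G|$ elements. Therefore
$$N_S(G)\,\varepsilon^{\varepsilon|G|}\le\sum_{D\subseteq G}\varepsilon^{|D|}=(1+\varepsilon)^{|G|}.$$
For every $k\ge|G|$, some copy of $G$ is a candidate for $B_k$, and copies have the same value of $c$. So
$$0\le c(B_k)\le c(G)\le\log(1+\varepsilon)+\varepsilon\log(1/\varepsilon).$$
The right side tends to 0 with $\varepsilon$, and hence $c(B_k)\to0$. $\square$

### B.3. Proof of Lemma 4

For $\bar y\in Y^t$, let $p_s(\bar y)=\pi((x_r,y_r)_{r<s},x_s)(y_s)$. The expected number of mistakes on $\bar y$ is $L(\bar y)=\sum_{s\le t}(1-p_s(\bar y))$.

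Fix $\delta\in(0,1]$. By convexity, $\delta^{1-p}\le p+(1-p)\delta\le p+\delta$ for $p\in[0,1]$. Hence
$$\sum_{\bar y\in Y^t}\delta^{L(\bar y)}\le\sum_{\bar y\in Y^t}\ \prod_{s=1}^t\big(p_s(\bar y)+\delta\big)=(1+q\delta)^t,$$
where the equality follows by summing over $y_t$, then $y_{t-1}$, and so on.

Let $m=1-\inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)$. At least $2^{\rho t}$ sequences $\bar y$ come from states in $\mathcal M(T)$, and each has $L(\bar y)\le mt$. Keeping only these terms and taking $t$-th roots gives
$$2^{\rho}\delta^{m}\le1+q\delta.\tag{B.2}$$
For $\delta=\rho/(4q)$, the right side is $1+\rho/4\le2^{\rho/2}$. Thus $m\log(4q/\rho)\ge\rho/2$. $\square$

*Remark.* Taking $\delta=m/q$ in (B.2) gives $\rho\le m(\log q+2-\log m)$. So (4.1) also holds with the particular constant obtained in Pęski's proof.

### B.4. Proof of Theorem 1

A theory with no states is informative and has substantive restrictions over any singleton, which is generic. So assume $\mathcal M(T)\neq\varnothing$.

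Suppose $T$ has substantive restrictions over a generic set $S$. Then $S\neq\varnothing$. Let the instance process list the blocks $B_1,B_2,\dots$ of Lemma 3 in turn, and use the rule of Lemma 2 afresh on each block. If period $t$ falls in block $k$, then $k\le t$, and so $\sum_{j\le k}|B_j|\le t+k\le2t$. For every $\theta\in\mathcal M(T)$,
$$1-U_t(\pi,\bar x,\theta)\le\frac qt\sum_{j\le k}\log N_S(B_j)\le2q\,\frac{\sum_{j\le k}|B_j|\,c(B_j)}{\sum_{j\le k}|B_j|}.$$
The last fraction is a weighted average of the numbers $c(B_j)\to0$, and its total weight is at least $t$. It therefore tends to 0 as $t\to\infty$, and $T$ is informative.

Suppose instead that $T$ has substantive restrictions over no generic set. Take any $\bar x$ and $t$. By tightness, $\{x_1,\dots,x_t\}$ has a generic subset $S$ with $|S|\ge\rho t$. The restrictions over $S$ are not substantive, so
$$|\mathcal M(T;\{x_1,\dots,x_t\})|\ge|\mathcal M(T;S)|\ge2^{|S|}\ge2^{\rho t}.$$
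Lemma 4 gives (4.1) for every $\pi$. In particular, $T$ is not informative.

Every theory falls under one of these two cases, which proves both parts. $\square$

### B.5. Proof of Corollary 1

A theory that implies an informative theory is informative, with the same process and rule.

Conversely, let $T$ be informative. By Theorem 1, it has substantive restrictions over a generic set $S$. In the compact product space $Y^X$, the states that violate a given pattern form an open set, since a violation involves only finitely many instances. As the pattern ranges over $T$, these open sets cover the closed set $\{\theta:\theta|_S\notin\mathcal M(T;S)\}$. So finitely many of them cover it.

The conjunction of the corresponding patterns is a single pattern $F$. Theory $T$ implies $\{F\}$, and $\mathcal M(\{F\};S)=\mathcal M(T;S)$. By Theorem 1, $\{F\}$ is informative. $\square$
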